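# Nesterov's Method Trains Deep Linear Networks at Width $\sqrt\kappa$, and at a $\kappa$-Free Width with Momentum Warm-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Tao and Pan proved that Nesterov's accelerated gradient method (NAG) trains a Gaussian-initialized deep linear network at the rate $(1-\Omega(1/\sqrt\kappa))^t$, where $\kappa$ is the condition number of the data covariance. Their theorem needs a width proportional to $\kappa^5$. We prove that a width proportional to $\sqrt\kappa$ suffices for the same network, initialization and hyperparameters, with a better rate and an absolute prefactor. The order $\sqrt\kappa$ is sharp for the stability of the Gram matrix: below it, the Gram matrix can collapse during training. If the momentum parameter is raised gradually to its final value, the factor $\sqrt\kappa$ improves to $\min\{r,1+\log\kappa\}$, where $r$ is the rank of the data. Acceleration then holds at a width independent of $\kappa$. The upper bounds extend to orthogonal initialization and to deep linear ResNets.

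**Keywords:** deep linear neural network, over-parameterization, Nesterov's accelerated gradient method

## 1 Introduction

Neural networks are usually trained by first-order methods with momentum, such as heavy-ball (HB) [1] and NAG [2]. Their advantage over gradient descent (GD) is classical for convex problems, but much less is known for the non-convex losses of deep models. Deep linear networks are a standard test case, because they combine depth and non-convexity with a tractable end-to-end map.

For these networks, Du and Hu [3] showed that GD converges in $O(\kappa\log(1/\epsilon))$ steps at a width proportional to $\kappa^3$. Liu, Tao and Pan [4] reduced the number of steps to the order $\sqrt\kappa$ with NAG, at a width proportional to $\kappa^5$. The acceleration is therefore only guaranteed for networks so large that the extra cost per step exceeds the gain.

This paper removes that cost. Our contributions are the following.

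1. For NAG with constant hyperparameters, including those of [4], we lower the width from $\kappa^5$ to $\sqrt\kappa$ (Theorem 1(a)).
2. With a momentum warm-up, we obtain the same rate at a width proportional to $\min\{r,1+\log\kappa\}$ (Theorem 1(b)).
3. We show that, with constant momentum and width $o(\sqrt\kappa)$, the Gram matrix can lose all but a vanishing fraction of its norm (Theorem 2).
4. We prove both upper bounds for deep linear ResNets, with no dependence on the depth (Theorem 3).

To our knowledge, these are the first accelerated guarantees for linear networks of arbitrary depth under standard random initialization in which the width is sublinear in $\kappa$, or independent of it.

## 2 Related works

### 2.1 Momentum methods

Acceleration near a manifold of minimizers has been studied under aiming conditions [5, 6]. Feng and Yuan [7] obtained the optimal local rate under the Polyak–Łojasiewicz inequality, in a sufficiently small neighborhood of the minimizers. A width bound depends on the size of that neighborhood, which is what Lemmas 3 and 4 quantify for our losses.

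Increasing momentum schedules go back to Nesterov [2], and Sutskever et al. [8] recommended them for neural networks. Our warm-up energy is a variant of the high-friction energy of Su, Boyd and Candès [9]. Gupta, Balakrishnan and Ramdas [10] bounded the path length of GD on quadratics by the square root of the smaller of the dimension and $\log\kappa$. Lemma 4 rests on an analogue for NAG on a nonlinear model. Theorem 2 is related to the findings that momentum breaks conservation laws of gradient flow [11] and can lead to flatter minima [12].

### 2.2 Deep linear networks

After [3], Hu et al. [13] showed that orthogonal initialization makes the width for GD independent of the depth, whereas Gaussian initialization needs a width nearly linear in the depth. Zou et al. [14] treated GD on linear ResNets. Wang et al. [15] proved acceleration for HB under orthogonal initialization. The widths in all these works grow at least like $\kappa^2$.

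Xu et al. [16] obtained acceleration at a $\kappa$-free width for two-layer networks. They use an unbalanced initialization, with one layer zero and the other scaled by a large problem-dependent constant. Zhang and Peyré [17] proved global convergence of gradient flow and small-step GD for two layers, along with conditional results for ResNets and the heavy-ball flow. Neither work covers NAG on deep networks with standard initialization.

## 3 Preliminaries

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\dagger$ for the pseudoinverse. We set $W^{j:i}=W^j\cdots W^i$, and empty products are identities. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We have not optimized them. The relation $a\asymp b$ means $cb\le a\le Cb$.

### 3.2 Problem setup

The matrices $X\neq0$ and $Y$ have $d_x$ and $d_y$ rows, and one column per sample. A network with parameters $w$ and end-to-end matrix $\mathcal W(w)$ has loss $\ell(w)=\frac12\|\mathcal W(w)X-Y\|_F^2$. Let
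$$r=\operatorname{rank}X,\qquad \kappa=\sigma_1^2(X)/\sigma_r^2(X),\qquad W^*=YX^\dagger .$$
Write $XX^\top=U_X\Sigma U_X^\top$, where $U_X$ has $r$ orthonormal columns. With $\ell^*=\frac12\|W^*X-Y\|_F^2$,
$$\ell(w)-\ell^*=\tfrac12\|(\mathcal W(w)-W^*)U_X\Sigma^{1/2}\|_F^2. \tag{1}$$

NAG is the iteration
$$u_{t+1}=\beta_t\big(u_t-\eta\nabla\ell(w_t)\big),\qquad w_{t+1}=w_t-\eta\nabla\ell(w_t)+u_{t+1},\qquad u_0=0. \tag{2}$$
*Constant momentum* means $\beta_t=\beta$. This is the method of [4], with $u_t=w_t-v_t$ in their notation. *Warm-up* means $\beta_t=\min\{t/(t+10),\beta\}$.

We consider two architectures of width $m$ and depth $L\ge2$.

- **Fully-connected network.** Here $\mathcal W=(m^{L-1}d_y)^{-1/2}W^{L:1}$, with $W^1\in\mathbb R^{m\times d_x}$, $W^L\in\mathbb R^{d_y\times m}$ and square intermediate layers. Gaussian initialization uses i.i.d. $\mathcal N(0,1)$ entries. Orthogonal initialization draws the matrices $W_0^l/\sqrt m$ independently and uniformly with orthonormal columns (rows for $l=L$). Put $\lambda=L\|X\|^2/d_y$.
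- **ResNet.** Here $\mathcal W=B(I+W^L)\cdots(I+W^1)A$ and $W_0^l=0\in\mathbb R^{m\times m}$. The untrained matrices $A$ and $B$ have independent $\mathcal N(0,\alpha_1^2)$ and $\mathcal N(0,\alpha_2^2)$ entries. Put $\alpha=\alpha_1\alpha_2$ and $\lambda=L\alpha^2m^2\|X\|^2$.

Throughout, $\beta\in(0,1)$, $\gamma=1-\beta$, and the hyperparameters satisfy
$$0<\eta\lambda\le\tfrac34,\qquad \gamma/\beta\le\tfrac74\sqrt\mu,\qquad\text{where }\mu=\eta\lambda/\kappa. \tag{3}$$
In particular $\beta\ge1/3$ and $\gamma\le2\sqrt\mu$. One admissible choice is $\eta=3/(4\lambda)$ and $\beta=(1+1.5/\sqrt\kappa)^{-1}$, for which $1/\gamma\le2\sqrt\kappa$.

For a failure probability $\delta\in(0,1)$, define
$$D=d_y\big(r+\|W^*\|_F^2\big)+\log\frac2\delta,\qquad 
\Lambda=\begin{cases}1/\gamma&\text{for constant momentum,}\\ \min\{r,\,1+\log(1/\gamma)\}&\text{for warm-up.}\end{cases}$$

## 4 Theoretical results

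The proof has three steps.

1. We write $\eta(\ell-\ell^*)=\frac12\langle F,SF\rangle$. The nonlinear map $F$ has a well-conditioned Jacobian, and all of the ill-conditioning sits in the fixed operator $S$.
2. We measure progress by quadratic forms built from the *current* Jacobian. The error in one step is then proportional to the length of that step. The analyses in [4, 15] instead compare with the initial Gram matrix, and pay for the accumulated displacement at every step.
3. We show that the decrease of these forms bounds the length of the trajectory, so the errors are summable.

Call a smooth map $F$ between Euclidean spaces, with Jacobian $J$, **$K$-regular** if
$$0.95\,I\preceq JJ^\top\preceq1.05\,I\quad\text{and}\quad\|\nabla^2F\|\le K\qquad\text{on }\mathcal B=\{w:|w-w_0|\le1/K\}.$$
Here $\|\nabla^2F\|$ is the norm of the second derivative as a bilinear map. The nonlinearity of the problem is measured by
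$$\varepsilon=K|F(w_0)|.$$

### 4.1 Deep fully-connected linear neural network

Define $F(w)=\sqrt{d_y/L}\,(\mathcal W(w)-W^*)U_X$ and $Se=(\eta L/d_y)\,e\Sigma$ for $e\in\mathbb R^{d_y\times r}$. By (1) and (3),
$$\eta(\ell-\ell^*)=\tfrac12\langle F,SF\rangle,\qquad \mu I\preceq S\preceq\tfrac34I,\qquad S\text{ has at most }r\text{ distinct eigenvalues}. \tag{4}$$
The first lemma bounds $\varepsilon$ independently of $\kappa$.

**Lemma 1.** *Under Gaussian initialization with $m\ge CL(D+\log L)$, with probability at least $1-\delta$, the map $F$ is $K$-regular for some $K$, and $\varepsilon^2\le CLD/m$. Under orthogonal initialization with $m\ge\max\{d_x,CD\}$, the same holds with $\varepsilon^2\le CD/m$.*

Lemmas 2–4 apply to any regular $F$ and any symmetric $S$ satisfying (4), provided $\gamma/\beta\le\frac74\sqrt\mu$. Replacing $F$ by $KF(\cdot/K)$ multiplies the iterates by $K$ and preserves $\varepsilon$. **In these lemmas we therefore take $K=1$.**

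At a state $(w,u)$, put
$$e=F(w),\qquad z=J^\dagger e,\qquad G=J^\top SJ,\qquad g=Gz=\eta\nabla\ell(w),\qquad p=\langle e,Se\rangle .$$
Let $z_i,u_i$ be coordinates in an orthonormal eigenbasis of $G$, with eigenvalues $h_i$. Define
$$q_h(z,u)=hz^2+u^2+\frac{\gamma-(1+\beta)h}{\beta}\,zu,\qquad Q=\sum_iq_{h_i}(z_i,u_i),\qquad \Phi=\sum_i\frac{q_{h_i}(z_i,u_i)}{\gamma+\beta h_i}.$$
A subscript $t$ denotes evaluation at $(w_t,u_t)$. The form $Q$ gives the rate. The form $\Phi$ bounds the sum of all future values of $Q$ under the linearized dynamics.

**Lemma 2.** *On $\mathcal B$ we have $0.19\,p\le Q$ and $\gamma\Phi\le Q\le\Phi$. If $u=0$, then $Q=p$ and $\Phi\le C|e|^2$. If $w_t,w_{t+1}\in\mathcal B$, $\beta_t=\beta$ and $Q_t\le1$, then*
$$Q_{t+1}\le\beta Q_t\exp\big(C\sqrt{Q_t}\big),\qquad \sqrt{\Phi_{t+1}}\le\sqrt{\Phi_t-Q_t}+CQ_t/\sqrt\gamma. \tag{5}$$

In the second inequality, the decrease outweighs the error as soon as $\Phi_t\le c\gamma$. This threshold is the source of the factor $\sqrt\kappa$.

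**Lemma 3.** *Suppose that $|w_T-w_0|\le1/2$, that $\Phi_T\le c\gamma$, and that $\beta_t=\beta$ for $t\ge T$. Then the iterates from time $T$ on stay in $\mathcal B$ and converge, and $p_t\le6\beta^{t-T}Q_T$ for $t\ge T$.*

Warm-up reaches this threshold from much farther away.

**Lemma 4.** *Under warm-up, if $\varepsilon^2\Lambda\le c$, then the iterates stay in $\mathcal B$ and converge, and $p_t\le C\beta^tp_0$ for all $t\ge0$.*

Let $H_t$ be the Gram matrix of the gradients of the entries of $\mathcal W(w)X$ at $w_t$. This is the matrix $H_t^{lin}$ of [4].

**Theorem 1.** *Train the fully-connected network by (2) with hyperparameters (3). Assume that*
$$m\ge CL(\Lambda D+\log L)\ \text{ (Gaussian initialization)},\qquad m\ge\max\{d_x,\,C\Lambda D\}\ \text{ (orthogonal initialization)}.$$
*Then, with probability at least $1-\delta$, the iterates converge to a global minimizer, and for every $t\ge0$ we have $0.9H_0\preceq H_t\preceq1.11H_0$ and*

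*(a) $\ell(w_t)-\ell^*\le6\beta^t(\ell(w_0)-\ell^*)$ under constant momentum;*

*(b) $\ell(w_t)-\ell^*\le C\beta^t(\ell(w_0)-\ell^*)$ under warm-up.*

*When $1/\gamma\asymp\sqrt\kappa$, we have $\Lambda\asymp\sqrt\kappa$ in (a) and $\Lambda\asymp\min\{r,1+\log\kappa\}$ in (b).*

**Table 1.** Dependence on $\kappa$ for deep fully-connected linear networks.

| Method | Initialization | Width | Contraction per step |
|---|---|---|---|
| GD [3] | Gaussian | $\kappa^3$ | $1-\Omega(1/\kappa)$ |
| GD [13] | orthogonal | $\kappa^2$ | $1-\Omega(1/\kappa)$ |
| HB [15] | orthogonal | $\kappa^5$ | $1-\Omega(1/\sqrt\kappa)$ |
| NAG [4] | Gaussian | $\kappa^5$ | $1-\Omega(1/\sqrt\kappa)$ |
| NAG, Theorem 1(a) | either | $\sqrt\kappa$ | $1-\Omega(1/\sqrt\kappa)$ |
| NAG with warm-up, Theorem 1(b) | either | $\min\{r,1+\log\kappa\}$ | $1-\Omega(1/\sqrt\kappa)$ |

**Remarks.** Theorem 1 of [4] uses $\bar\kappa=1.5^4\kappa$, $\eta\lambda=1/(2\cdot1.2^4)$ and $\beta=(3\sqrt{\bar\kappa}-2)/(3\sqrt{\bar\kappa}+2)$. These values satisfy (3), because
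$$\gamma/\beta=4/(6.75\sqrt\kappa-2)\le0.85/\sqrt\kappa\le\tfrac74\sqrt\mu .$$
They also give $1/\gamma\le\sqrt{\bar\kappa}$ and $1/2\le\beta\le1-1/\sqrt{\bar\kappa}$. For the residuals $\xi_t$ of [4], part (a) therefore yields
$$|(\xi_t,\xi_{t-1})|\le3\beta^{t/2}|(\xi_0,\xi_{-1})|,\qquad \sqrt\beta<1-\frac1{2\sqrt{\bar\kappa}}.$$
Their prefactor $24\sqrt{\bar\kappa}$ becomes $3$ and their rate improves. Since $\|W^*\|_F^2\le r\|W^*\|^2$, our width is also no worse in any other parameter.

The next theorem shows that constant momentum needs the factor $\sqrt\kappa$ to keep the Gram matrix stable.

**Theorem 2.** *Let $L=2$, $d_y=1$, $X=\operatorname{diag}(1,\kappa^{-1/2})$ and $Y=0$. Use Gaussian initialization, a fixed $\eta$ and constant momentum, subject to (3). If $m\to\infty$ and $m/\sqrt\kappa\to0$, then*
$$\inf_{t\ge0}\|H_t\|/\|H_0\|\to0\quad\text{in probability}.$$

**Remarks.** No analysis that keeps $H_t$ within constant factors of $H_0$ can improve the order $\sqrt\kappa$. On the same data, warm-up keeps $H_t$ stable at width $C\log(2/\delta)$ for every $\kappa$. Theorem 2 does not assert that NAG fails to converge at smaller widths.

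### 4.2 Deep linear ResNet

Lemmas 2–4 do not depend on the architecture, so only regularity has to be checked again.

**Theorem 3.** *Train the ResNet by (2) with hyperparameters (3). If*
$$m\ge C\Big(\Lambda\big(d_yr+\log\tfrac2\delta\big)+\sqrt\Lambda\,\|W^*\|_F/\alpha\Big),$$
*then all conclusions of Theorem 1 hold with probability at least $1-\delta$.*

**Remarks.** The factor multiplying $d_yr$ grows like $\kappa^2$ for GD in [14] and like $\kappa^5$ for NAG in [4]. Here it is $\sqrt\kappa$, or $\min\{r,1+\log\kappa\}$ with warm-up.

## 5 Conclusion and future work

Acceleration on deep linear networks does not require a width that is a large power of the condition number. The order $\sqrt\kappa$ suffices for constant momentum, and it is exactly the order needed for a stable Gram matrix. Warm-up allows a width independent of $\kappa$.

Two questions remain open. One is whether constant momentum still accelerates below width $\sqrt\kappa$, where the Gram matrix can collapse. The other is whether $\min\{r,1+\log\kappa\}$ can be replaced by a constant.

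## Appendix A. Deep fully-connected linear neural network

### A.1 Proof of Lemma 1

We apply Lemma 5 of Appendix C with
$$\bar W^l=W^l/\sqrt m,\qquad \sigma=m^{-1/2},\qquad P=I,\qquad U=U_X,\qquad W^\circ=\sqrt{d_y/m}\,W^*U_X .$$

*Gaussian initialization.* By Lemma 6, each of $\bar W_0^{l-1:1}U$ and $(\bar W_0^{L:l+1})^\top$ is a near-isometry, except with probability $2\exp(-cm/L)$.

For the intermediate products we follow [3]. Split $\mathbb R^m$ into at most $CL$ coordinate blocks of dimension at most $cm/L$. By Lemma 6, $\bar W_0^{j:i}$ has norm at most $1.01$ on each block, so $\|\bar W_0^{j:i}\|\le\Gamma=C\sqrt L$. The total failure probability is at most $CL^3\exp(-cm/L)\le\delta/2$.

Write $\bar W_0^{L-1:1}U=OT$, where $O$ has $r$ orthonormal columns. On the event above, $\|T\|\le1.01$. Since $\bar W_0^L$ is independent of $O$, the variable $m\|\bar W_0^LO\|_F^2$ is $\chi^2_{d_yr}$. By Lemma 7, except with probability $\delta/2$,
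$$\|\bar W_0^{L:1}U\|_F^2\le C\big(d_yr+\log(2/\delta)\big)/m. \tag{6}$$
Lemma 5 now gives $\varepsilon^2\le C\Gamma^2D/m$.

*Orthogonal initialization.* The hypotheses of Lemma 5 hold surely, with $\Gamma=1$. Represent $\bar W_0^L$ as $(\Xi^\top\Xi)^{-1/2}\Xi^\top$, where $\Xi\in\mathbb R^{m\times d_y}$ has i.i.d. $\mathcal N(0,1/m)$ entries. By Lemma 6, $\|(\Xi^\top\Xi)^{-1/2}\|\le1/0.99$ except with probability $\delta/2$. Then (6) follows from Lemma 7 as before. ∎

### A.2 Proof of Lemma 2

**Decomposing a step.** This part holds for any $\beta_t\in[0,1]$ and is used again in A.4. The nonzero eigenvalues of $G$ lie in $[0.95\mu,0.8]$, so $|g|^2\le p$. Put
$$N=p+|u|^2,\qquad v=u-g,\qquad \Delta=w_{t+1}-w_t=\beta_tv-g .$$
Then $|\Delta|\le3\sqrt N$. We treat $(J,e,u)$ as independent variables and split the step into three moves.

1. *Linear move.* Replace $(e,u)$ by $(e+J\Delta,\beta_tv)$. A tilde marks values after this move.
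2. *Correction.* Replace $e+J\Delta$ by $F(w_{t+1})$. The change has norm at most $|\Delta|^2/2\le5N$.
3. *Change of Jacobian.* Move $J$ along $J(w_t+s\Delta)$ for $s\in[0,1]$, with $(e,u)$ fixed. A dot denotes $d/ds$. Then $\|\dot J\|\le|\Delta|$, and the derivative of $J^\dagger=J^\top(JJ^\top)^{-1}$ has norm at most $C|\Delta|$.

Let $\Psi$ be a positive definite quadratic form in $(e,u)$, depending on $J$, such that $\Psi(e,0)\le Ca^2|e|^2$ and $|\dot\Psi|\le C|\Delta|\Psi$. The triangle inequality in move 2 and Grönwall's inequality in move 3 give
$$\sqrt{\Psi_{t+1}}\le\exp\big(C\sqrt{N_t}\big)\Big(\sqrt{\tilde\Psi}+CaN_t\Big). \tag{7}$$

In a coordinate with eigenvalue $h>0$, the linear move is
$$\begin{pmatrix}\tilde z\\ \tilde u\end{pmatrix}=\mathcal A_h\begin{pmatrix}z\\ u\end{pmatrix},\qquad \mathcal A_h=\begin{pmatrix}1-(1+\beta_t)h&\beta_t\\-\beta_th&\beta_t\end{pmatrix}. \tag{8}$$
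In a coordinate with $h=0$, we have $z=\tilde z=0$ and $\tilde u=\beta_tu$.

**The linear move.** Now let $\beta_t=\beta$. For $y=(z,u)^\top$ we have $\beta q_h(y)=\det[\mathcal A_hy,\,y]$. Since $\det\mathcal A_h=\beta(1-h)$,
$$q_h(\mathcal A_hy)=\beta(1-h)\,q_h(y). \tag{9}$$
In a coordinate with $h=0$, $q=u^2$ is multiplied by $\beta^2\le\beta$.

For $h\in[0.95\mu,0.8]$, both $\gamma/\beta$ and $((1+\beta)h-\gamma)/\beta\le2h$ are at most $1.8\sqrt h$. Hence, in every coordinate,
$$0.1(hz^2+u^2)\le q_h\le1.9(hz^2+u^2),\qquad q_h\ge0.19\,hz^2. \tag{10}$$
This gives $Q\asymp N$ and $Q\ge0.19p$. As $\gamma\le\gamma+\beta h\le1$, it also gives $\gamma\Phi\le Q\le\Phi$. The claims for $u=0$ follow from $h/(\gamma+\beta h)\le3$. Finally, $\beta(1-h)=1-(\gamma+\beta h)$, so
$$\tilde Q\le\beta Q,\qquad\tilde\Phi\le\Phi-Q. \tag{11}$$

**The inequality for $Q$.** We have
$$Q=p+|u|^2+\tfrac\gamma\beta\langle J^\dagger e,u\rangle-\tfrac{1+\beta}\beta\langle J^\top Se,u\rangle .$$
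Since $\gamma|e|\le2\sqrt p$ and $|Se|\le\sqrt p$, it follows that $|\dot Q|\le C|\Delta|Q$. Combining (7) for $a=1$ with (11) and $\beta\ge1/3$ proves the first inequality in (5). In particular $N_{t+1}\le CQ_t$.

**The inequality for $\Phi$.** Put
$$R=(\gamma I+\beta G)^{-1},\qquad M=(\gamma S^{-1}+\beta JJ^\top)^{-1}.$$
Multiplying by $R^{-1}$ verifies the identity $RJ^\top S=J^\top M$. Together with $\gamma-(1+\beta)h=(\gamma+\beta h)-(1+2\beta)h$, it gives
$$\Phi=\langle e,Me\rangle+\langle u,Ru\rangle+\tfrac1\beta\big\langle J^\dagger e-(1+2\beta)J^\top Me,\,u\big\rangle .$$
By (10), the first two terms sum to at most $10\Phi$. Moreover $\|M\|\le4$, $\|R\|\le1/\gamma$ and $\|M^{-1}\|\le\gamma/\mu+1.05\le C/\gamma$. Therefore
$$|Me|^2\le C\Phi,\qquad |Ru|^2+|e|^2\le C\Phi/\gamma .$$

Along move 3,
$$\dot M=-\beta M(\dot JJ^\top+J\dot J^\top)M,\qquad \langle u,\dot Ru\rangle=-2\beta\langle\dot JRu,SJRu\rangle=-2\beta\langle\dot JRu,MJu\rangle .$$
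The last identity is the key point, since it leaves only one factor of the large operator $R$. Using $|u|^2\le N$ and $\Phi\le CN/\gamma$, we obtain
$$|\dot\Phi|\le C|\Delta|\big(|Me|^2+|Ru||u|+|e||u|\big)\le C|\Delta|\sqrt{\Phi N/\gamma}.$$
Throughout this move $N=N_{t+1}\le CQ_t$, and $|\Delta|\le C\sqrt{Q_t}$. So move 3 changes $\sqrt\Phi$ by at most $CQ_t/\sqrt\gamma$. Move 2 changes it by at most $CQ_t$, because $\Phi(e,0)\le C|e|^2$. With (11), this proves the second inequality in (5). ∎

### A.3 Proof of Lemma 3

We show by induction on $t\ge T$ that $w_t\in\mathcal B$ and
$$\sqrt{\Phi_t}+\frac14\sum_{k=T}^{t-1}\sqrt{\gamma Q_k}\le\sqrt{\Phi_T}.$$
Assume this at time $t$. Since $Q_t\le\Phi_t$,
$$\sum_{k=T}^t\sqrt{Q_k}\le4\sqrt{\Phi_T/\gamma}\le4\sqrt c. \tag{12}$$
Step $k$ has length at most $C\sqrt{Q_k}$. For small $c$ we thus have $w_{t+1}\in\mathcal B$ and $Q_t\le1$, so Lemma 2 applies. If $\Phi_t=0$, the iteration is stationary. Otherwise $\Phi_t\le c\gamma$ and $Q_t\ge\gamma\Phi_t$ give
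$$\sqrt{\Phi_{t+1}}\le\sqrt{\Phi_t}-\frac{Q_t}{2\sqrt{\Phi_t}}+\frac{CQ_t}{\sqrt\gamma}\le\sqrt{\Phi_t}-\frac{Q_t}{4\sqrt{\Phi_t}}\le\sqrt{\Phi_t}-\frac14\sqrt{\gamma Q_t}.$$
This closes the induction.

By (12) the trajectory has finite length, so it converges. By (5) and (12), $Q_t\le\beta^{t-T}Q_T\exp(4C\sqrt c)$. For small $c$ the exponential is at most $1.1$, and $p_t\le Q_t/0.19\le6\beta^{t-T}Q_T$. ∎

### A.4 Proof of Lemma 4

Let $T=\lceil10\beta/\gamma\rceil$ and $n=n_t=t+9$. Then $\beta_t=(n-9)/(n+1)$ for $t<T$, and $\beta_t=\beta$ for $t\ge T$. Also $9/\gamma\le n_T\le10/\gamma$. We keep the notation of A.2.

**Step 1: two energies.** With $x=z-u$, define
$$E=p-2\langle g,u\rangle+|u|^2=p-|g|^2+|v|^2,\qquad V=n^2E+3n\langle x,u\rangle+\tfrac{27}2|x|^2 .$$
Since $h\le0.8$, we have $E\asymp N$ and $E\ge0.2|u|^2$. The inequality $3n|x||u|\le0.18n^2|u|^2+12.5|x|^2$ then shows that $V\asymp n^2N+|e|^2$.

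Consider a linear move at a time $t<T$, in which $n$ also increases by one. In each coordinate,
$$E=h(1-h)z^2+v^2,\qquad\tilde E=h(1-h)^2z^2+(1-h)\beta_t^2v^2 .$$
Hence, coordinate by coordinate,
$$\tilde E\le E-0.2|g|^2-\tfrac{10}{n+1}|v|^2\le E-0.2|g|^2-\tfrac9n|v|^2. \tag{13}$$

In a coordinate with $h>0$ we have $\tilde x=x+v$, $(n+1)\tilde u=(n-9)v$ and $xg=E-v^2-gv$. The increment of $nxu+\frac92x^2$ is therefore
$$(n-\tfrac92)v^2-nxg\le n(2v^2+gv-E).$$
With (13), this gives
$$\tilde V-V\le-(n-1)E-0.2n^2g^2+3ngv-3nv^2\le-(n-1)E,$$
where we used $3ngv\le0.2n^2g^2+11.25v^2$ and $n\ge9$. In a coordinate with $h=0$, we have $E=u^2$, $V=(n^2-3n+13.5)u^2$ and $\tilde V\le(n-9)^2u^2$. So $\tilde V-V\le-(n-1)E$ there as well.

Inequality (7) applies to $E$ with $a=1$ and to $V$ with $a=n$. Note that $nN\le C\sqrt{NV}$. So whenever $t<T$, $N_t\le1$ and $w_t,w_{t+1}\in\mathcal B$,
$$E_{t+1}\le(1+C\sqrt{N_t})E_t,\qquad V_{t+1}\le(1+C\sqrt{N_t})V_t-(n_t-1)E_t. \tag{14}$$

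**Step 2: the induction.** Let $\mathcal L_k=\sum_{t<k}\sqrt{N_t}$. Suppose that $k\le T$ and $\mathcal L_k\le1/6$. Then $w_0,\dots,w_k$ lie within $1/2$ of $w_0$. Since $V_0\le C\varepsilon^2$, (14) yields
$$N_t\le CN_{t'}\ \ (t'\le t\le k),\qquad n_t^2N_t\le C\varepsilon^2\ \ (t\le k),\qquad\sum_{t\le k}n_tN_t\le C\varepsilon^2. \tag{15}$$
We claim that
$$\mathcal L_{k+1}\le C\varepsilon\sqrt\Lambda. \tag{16}$$
For small $c$ this gives $\mathcal L_{k+1}\le1/6$, so by induction (15) holds with $k=T$.

By Cauchy–Schwarz,
$$\mathcal L_{k+1}^2\le C\varepsilon^2\sum_{t\le T}1/n_t\le C\varepsilon^2\big(1+\log(1/\gamma)\big).$$
To prove (16), it remains to show that $\mathcal L_{k+1}\le C\varepsilon\sqrt r$.

**Step 3: spectral gaps.** Let $\rho\ge18$ be a large absolute constant. Until we fix $\rho$, the constants $C$ do not depend on it. Call $t\le k$ *resonant* if $1/\rho<n_t\sqrt s<\rho$ for some $s\in\{1\}\cup\operatorname{spec}S$. The sum of $1/n_t$ over resonant times is at most $(r+1)(1+2\log\rho)$. By Cauchy–Schwarz, these times contribute at most $C\varepsilon\sqrt{r\log\rho}$ to $\mathcal L_{k+1}$.

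The other times form maximal intervals, which we call *gaps*. If a time resonant for $s$ separates two gaps, then $n_t\sqrt s\le1/\rho$ on the earlier gap and $n_t\sqrt s\ge\rho$ on the later one. So there are at most $r+2$ gaps, and values of $n_t$ in different gaps differ by a factor of at least $\rho^2$.

Fix a gap $[a,b]$. Taking $s=1$ shows that $n_t\ge\rho$ on it. Let $\Pi$ be the spectral projection of $S$ onto the eigenvalues $s$ with $n_t\sqrt s\ge\rho$. It is the same for all $t\in[a,b]$, because $n_{t+1}/n_t<\rho^2$. Define
$$p^-=\langle(I-\Pi)e,Se\rangle,\qquad\zeta=\langle J^\dagger\Pi e,u\rangle,\qquad Z=E+4\zeta/n .$$
Since $|\Pi e|\le n\sqrt p/\rho$, we have $|\zeta|\le CnE/\rho$ and $|Z-E|\le CE/\rho$.

For $a\le t<b$, the linear move gives
$$\tilde\zeta=\beta_t\big(\zeta-p+p^-+\langle J^\dagger\Pi J\Delta,v\rangle\big).$$
The expression in parentheses has absolute value at most $CnE/\rho$. Also $|\beta_t/(n+1)-1/n|\le C/n^2$, $\|J^\dagger\Pi J\|\le1.1$ and $|\Delta|\le|v|+|g|$. Using (13) and $-p\le|v|^2-E$, we get
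$$\tilde Z\le Z-0.2|g|^2-\frac9n|v|^2+\frac4n\big(p^--E+2.1|v|^2+1.1|v||g|\big)+\frac{CE}{\rho n}\le Z-\frac4nE+\frac4np^-+\frac{CE}{\rho n}.$$
The second inequality uses $4.4|v||g|/n\le0.2|g|^2+25|v|^2/n^2$, $|v|^2\le E$ and $n\ge\rho$.

For large $\rho$, inequality (7) applies to $Z$ with an absolute constant. Thus moves 2 and 3 add at most $CN_t^{3/2}$, which is at most $C\varepsilon E_t/n_t$ by (15). For large $\rho$ and small $\varepsilon$ we conclude that
$$Z_{t+1}\le(1-3/n_t)Z_t+4p_t^-/n_t .$$
Let $\bar p=\max_{a\le t\le b}p_t^-$. Since $1-3/n\le(n/(n+1))^3$, iterating gives $Z_t\le(n_a/n_t)^3Z_a+\frac43\bar p$. Hence $\mathcal L=\sum_{t=a}^b\sqrt{N_t}$ satisfies
$$\mathcal L\le Cn_a\sqrt{N_a}+Cn_b\sqrt{\bar p}.$$
On the range of $I-\Pi$ we have $S\preceq(\rho n_b)^{-2}I$. Also $|e_t-e_b|\le C\mathcal L$ on the gap. So $\sqrt{\bar p}\le\sqrt{N_b}+C\mathcal L/(\rho n_b)$. We now fix $\rho$ large enough to absorb the last term, and obtain
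$$\mathcal L\le C\big(n_a\sqrt{N_a}+n_b\sqrt{N_b}\big).$$

For an endpoint $j\in\{a,b\}$, the first bound in (15) gives
$$n_j^2N_j\le C\sum_{t:\ n_j/2\le n_t\le n_j}n_tN_t .$$
The windows belonging to different gaps are disjoint. By (15), the sum of $\mathcal L^2$ over all gaps is at most $C\varepsilon^2$. By Cauchy–Schwarz, the gaps contribute at most $C\varepsilon\sqrt r$ to $\mathcal L_{k+1}$. This proves (16).

**Step 4: after the warm-up.** We have $|w_T-w_0|\le1/2$. By (15), $Q_T\le CN_T\le C\varepsilon^2\gamma^2$, so $\Phi_T\le Q_T/\gamma\le C\varepsilon^2\gamma$. Thus Lemma 3 applies.

By (15) again, $p_t\le Cp_0$ for $t\le T$, and $Q_T\le Cp_0$. Finally, $\beta^{-T}\le\exp(T\gamma/\beta)\le C$. Hence $p_t\le C\beta^tp_0$ for all $t$. ∎

### A.5 Proof of Theorem 1

Lemma 1 and the assumption on $m$ give $\varepsilon^2\Lambda\le c$. Under constant momentum, Lemma 2 gives $Q_0=p_0$ and $\Phi_0\le C\varepsilon^2\le Cc\gamma$, so Lemma 3 applies with $T=0$. Under warm-up, Lemma 4 applies. Since $p_t$ is a fixed multiple of $\ell(w_t)-\ell^*$, this proves (a), (b) and convergence to a global minimizer.

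The output $\mathcal W(w)X$ is a fixed affine function of $F(w)$. So $H_t=\mathcal TJ_tJ_t^\top\mathcal T^\top$ for a fixed linear map $\mathcal T$. As $w_t\in\mathcal B$, regularity gives the bounds on $H_t$. ∎

### A.6 Proof of Theorem 2

**Reduction.** Write $W^2=\sqrt m\,a^\top$ and $W^1=\sqrt m\,(b,b')$. In this proof, set
$$y=(a,b),\qquad\Omega y=(b,a),\qquad e=\langle a,b\rangle=\tfrac12\langle y,\Omega y\rangle .$$
In these variables, (2) is NAG with unit step size on $\frac\eta2(e^2+\kappa^{-1}\langle a,b'\rangle^2)$, and (3) gives $\eta\le3/8$. Let $g$ and $u$ be the $y$-components of the gradient and the momentum. While $y$ and $b'$ are bounded,
$$g=\eta e\,\Omega y+O(1/\kappa),\qquad\|H\|=|y|^2+O(1/\kappa),$$
and the gradient in $b'$ is $O(1/\kappa)$.

At initialization, $|y_0|^2\to2$ and $|b_0'|\to1$ in probability, and $\sqrt m\,e_0$ converges in law to $\mathcal N(0,1)$. It therefore suffices to treat deterministic sequences of initial points with $R=|y_0|^2\in[1.95,2.05]$, $|b_0'|\le1.5$, and $\sqrt m|e_0|$ bounded above and away from zero. Put $\epsilon=|e_0|$. Then
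$$\gamma=o(\epsilon^2),\qquad1/\kappa=o(\epsilon^4).$$

Suppose for a contradiction that, along a subsequence, $\|H_t\|\ge2\tau>0$ for all $t$. Constants may now depend on $\tau$ and $\eta$, and $\tilde O$ hides powers of $\log(1/\epsilon)$. We consider times $t=O(\epsilon^{-2})$, up to the first violation of
$$|y_t|^2\le2.1,\qquad|u_t|\le\epsilon^{0.9},\qquad|b_t'|\le2. \tag{17}$$
The estimates below show that no violation occurs in the time range we use. For the last condition this follows from $|b_t'-b_0'|=O(t^2/\kappa)=o(1)$.

**Contraction of the residual.** Let $h_t=\eta|y_t|^2\in[\eta\tau,0.79]$ and $\xi_t=(e_t,\langle\Omega y_t,u_t\rangle)$. Expanding one step gives
$$\xi_{t+1}=\mathcal A_{h_t}\xi_t+O(|u_t|^2+e_t^2+\epsilon^4),$$
with $\mathcal A_h$ as in (8). By (9) and (10), $\sqrt{q_{h_t}}$ is a norm uniformly equivalent to the Euclidean one, and $\mathcal A_{h_t}$ contracts it by a factor of at most $\sqrt{1-\eta\tau}$. While $\xi_t=o(1)$ we have $h_{t+1}-h_t=o(1)$, so consecutive norms differ by a factor $1+o(1)$. By induction $\xi_t=o(1)$, and there is a fixed $\theta<1$ such that
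$$|\xi_t|\le C\theta^{t-k}|\xi_k|+C\max_{k\le j<t}|u_j|^2+C\epsilon^4\qquad(k<t). \tag{18}$$

**First phase.** Let $t_0=\lceil\log^2(1/\epsilon)\rceil$, $t_1=2t_0$ and $t\le t_1$. By (17) and (18), $|e_t|\le C\epsilon\theta^t+C\epsilon^{1.8}$. Hence $u_t$ and $y_t-y_0$ are $\tilde O(\epsilon)$.

Up to $\tilde O(\epsilon^2)$, every gradient is then a multiple of $\Omega y_0$, and so is $y_t-y_0$. The multiple is determined by $e_t-e_0=\langle\Omega y_0,y_t-y_0\rangle+\tilde O(\epsilon^2)$. Thus
$$\Omega y_t=\Omega y_0+R^{-1}(e_t-e_0)y_0+\tilde O(\epsilon^2).$$
Let $s_t=\sum_{k<t}e_k$. Summing the gradients and using $\gamma=o(\epsilon^2)$,
$$u_t=-\eta s_t\Omega y_0-\frac\eta R\Big(\sum_{k<t}e_k^2-e_0s_t\Big)y_0+\tilde O(\epsilon^3),\qquad\langle\Omega y_t,u_t\rangle=-\eta s_t(R+o(1))+\tilde O(\epsilon^3).$$

For $t_0\le t\le t_1$, (18) with $k=0$ gives $\xi_t=\tilde O(\epsilon^2)$. So $s_t$ and $u_t$ are $\tilde O(\epsilon^2)$ at these times. Then (18) with $k=t_0$ gives $\xi_{t_1}=\tilde O(\epsilon^4)$, so $s_{t_1}=\tilde O(\epsilon^3)$. We conclude that
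$$u_{t_1}=-\omega y_0+\tilde O(\epsilon^3),\qquad\omega=\frac\eta R\sum_{k<t_1}e_k^2\asymp\epsilon^2 .$$
Fitting the first sample has left a momentum that points at the origin.

**Second phase.** Let $t=t_1+j$ with $0\le j\le1/\omega$, and add the condition $|u_t|\le2\omega$ to (17). By (18) with $k=t_1$, $\xi_t=\tilde O(\epsilon^4)$. Therefore
$$g_t=\tilde O(\epsilon^4),\qquad\langle g_t,u_t\rangle=o(\epsilon^6),\qquad\langle g_t,y_t\rangle=o(\epsilon^4).$$
Substituting in (2) gives
$$\begin{aligned}|u_{t+1}|^2&=|u_t|^2+o(\epsilon^6),\\ \langle y_{t+1},u_{t+1}\rangle&=\langle y_t,u_t\rangle+|u_t|^2+o(\epsilon^4),\\ |y_{t+1}|^2&=|y_t|^2+2\langle y_t,u_t\rangle+o(\epsilon^2),\end{aligned}$$
uniformly in $t$. Summing these relations in turn,
$$|u_t|^2=R\omega^2+o(\epsilon^4),\qquad\langle y_t,u_t\rangle=-R\omega(1-\omega j)+o(\epsilon^2),\qquad|y_t|^2=R(1-\omega j)^2+o(1).$$
So none of the stopping conditions is violated. At $j=\lfloor1/\omega\rfloor$ we get $\|H_t\|=o(1)$, a contradiction. ∎

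## Appendix B. Deep linear ResNet

### B.1 Proof of Theorem 3

Apply Lemma 5 with $\bar W^l=I+W^l$, $\sigma=\Gamma=1$ and
$$P=\frac B{\alpha_2\sqrt m},\qquad U=\frac{AU_X}{\alpha_1\sqrt m},\qquad W^\circ=\frac{W^*U_X}{\alpha m}.$$
Then $(\mathcal W-W^*)U_X=\alpha m\sqrt L\,F$, so (4) holds with $Se=\eta L\alpha^2m^2\,e\Sigma$.

By Lemma 6 with one factor, $U$ and $P^\top$ are near-isometries, except with probability $\delta/2$. The argument for (6) bounds $\|PU\|_F^2$ by the right side of (6), except with a further probability $\delta/2$. Hence $F$ is regular and
$$\varepsilon^2\le C\left(\frac{d_yr+\log(2/\delta)}m+\frac{\|W^*\|_F^2}{\alpha^2m^2}\right)\le\frac c\Lambda .$$
The proof now ends as in A.5. ∎

## Appendix C. Supporting lemmas

Call a matrix $\Xi$ a *near-isometry* if $0.99|a|\le|\Xi a|\le1.01|a|$ for all $a$. Lemmas 5 and 6 adapt estimates of Du and Hu [3].

**Lemma 5.** *Let $P,U,W^\circ$ be fixed matrices, let $\bar W^l=\bar W_0^l+\sigma(W^l-W_0^l)$ with $\sigma>0$, and let*
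$$F(w)=(\sigma\sqrt L)^{-1}\big(P\bar W^{L:1}U-W^\circ\big).$$
*Suppose that $\bar W_0^{l-1:1}U$ and $(P\bar W_0^{L:l+1})^\top$ are near-isometries for $1\le l\le L$. Suppose also that $\|\bar W_0^{j:i}\|\le\Gamma$ for $1<i\le j<L$, where $\Gamma\ge1$. Then $F$ is $K$-regular with $K=1000\,\Gamma\sigma\sqrt L$, and $\varepsilon=1000\,\Gamma\|P\bar W_0^{L:1}U-W^\circ\|_F$.*

*Proof.* On $\mathcal B$, the numbers $d_l=\|\bar W^l-\bar W_0^l\|$ satisfy $\Gamma\sum_ld_l\le\Gamma\sigma\sqrt L/K=0.001$. Expanding a product in the perturbations gives
$$\|\bar W^{j:i}\|\le\Gamma\prod_l(1+\Gamma d_l)\le1.002\,\Gamma\qquad(1<i\le j<L).$$
In the same way, $U_l=\bar W^{l-1:1}U$ and $P_l=P\bar W^{L:l+1}$ differ from their initial values by at most $1.01(\prod_l(1+\Gamma d_l)-1)<0.002$ in norm. Now
$$JJ^\top e=\frac1L\sum_lP_lP_l^\top\,e\,U_l^\top U_l ,$$
so the spectrum of $JJ^\top$ lies in $[0.988^4,1.012^4]\subset[0.95,1.05]$. Differentiating twice,
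$$|\nabla^2F[\Delta,\Delta']|\le\frac{2\Gamma\sigma}{\sqrt L}\sum_{i\ne j}\|\Delta_i\|_F\|\Delta_j'\|_F\le2\Gamma\sigma\sqrt L\,|\Delta||\Delta'| .$$
The formula for $\varepsilon$ follows from its definition. ∎

**Lemma 6.** *Let $\Xi$ be a product of at most $L$ independent matrices, each with $m$ rows and i.i.d. $\mathcal N(0,1/m)$ entries. On any fixed subspace of dimension $1\le k\le cm/L$, the matrix $\Xi$ is a near-isometry with probability at least $1-2\exp(-cm/L)$.*

*Proof.* For a unit vector $a$, $|\Xi a|^2$ is a product of at most $L$ independent copies of $\chi_m^2/m$. For integers $1\le q\le m/4$, both
$$\mathbb E(\chi_m^2/m)^q=\prod_{i=0}^{q-1}(1+2i/m)\qquad\text{and}\qquad\mathbb E(\chi_m^2/m)^{-q}=\prod_{i=1}^q(1-2i/m)^{-1}$$
are at most $\exp(4q^2/m)$. Take $\tau=0.005$ and $q=\lfloor\tau m/(8L)\rfloor$. Markov's inequality gives
$$\Pr\big(\,\big|\log|\Xi a|^2\big|>\tau\big)\le2\exp(-q\tau/2).$$
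Take a union bound over a $1/4$-net of the unit sphere of the subspace, of size at most $9^k$. On the resulting event, the quadratic form $|\Xi a|^2-|a|^2$ has norm at most $2(\exp\tau-1)<0.011$ on the subspace. ∎

**Lemma 7** (Laurent and Massart [18, Lemma 1]). *For $x>0$, $\Pr(\chi_k^2\ge k+2\sqrt{kx}+2x)\le\exp(-x)$. In particular, $\Pr(\chi_k^2\ge2k+3x)\le\exp(-x)$.*
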